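# THE LIMITING SPECTRUM AND OPTIMAL PARAMETERS OF ADMM ON RANDOM QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a quadratic problem, the speed of ADMM and of over-relaxed ADMM (oADMM) is decided by the eigenvalues of a product of two symmetric, usually indefinite, matrices. Closed-form parameter rules bound these eigenvalues under the least favorable alignment of the two eigenbases. We determine the spectrum itself when the alignment is uniformly random and the dimension grows. For general limiting spectra of the two factors, subject to a mild regularity condition, we prove that the eigenvalues of the product follow an explicit law and have no outliers. The nonreal eigenvalues fill a family of concentric arcs, each obtained from two scalar equations, with a density that depends only on the modulus. This gives the exact limiting rate of oADMM for every penalty and relaxation parameter. We also identify the best rate attainable by alternating solves with the two matrices. When their spectral laws agree, oADMM attains it with relaxation 2 and a penalty fixed by one trace equation. On Gaussian problems, the rule based on extreme eigenvalues can be slower by an unbounded factor.

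## 1 INTRODUCTION

We study the linear quadratic problem

$$\min_{u\in\mathbb R^n}\ \frac{\mu}{2}\|Au-f\|_2^2+\frac12\|Lu\|_2^2. \tag{1}$$

Its normal equation is $(Q_A+Q_L)u=d$, where $Q_A=\mu A^\top A$, $Q_L=L^\top L$ and $d=\mu A^\top f$. An oADMM iteration solves one system with $Q_A+\theta I$ and one with $Q_L+\theta I$. Its speed depends on the penalty $\theta$ and on the relaxation $\beta$, and $\beta=1$ gives ADMM.

Anonymous (2027) encloses the spectrum of the iteration matrix in a disk determined by the extreme eigenvalues of $Q_A$ and $Q_L$. That work minimizes the resulting upper envelope in closed form and compares the outcome with numerically optimal parameters on random matrices. It leaves open what the spectral radius of a random instance actually is, and which parameters minimize it.

The obstacle is that the iteration matrix is not normal. Its eigenvalues spread over the complex plane, and neither moments nor norms determine them. Our contributions are the following.

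- We prove a limit theorem for the product of two real symmetric matrices in uniformly random relative position (Theorem 1). It gives the eigenvalue law and the convergence of the whole spectrum to the support of that law. Neither factor needs to be definite, centered or Gaussian.
- We deduce the limiting spectral radius of oADMM for all parameters, including problems in which both $Q_A$ and $Q_L$ are singular (Theorem 4).
- We find the optimal rate among methods built from alternating solves, together with parameters that attain it (Theorem 5). For equally weighted Gaussian matrices of aspect ratio $\gamma$, the optimal oADMM rate is $\gamma/(4-\gamma)$.

## 2 RELATED WORK

Two lines of work are relevant. The first concerns parameter selection. Ghadimi et al. (2015) optimize ADMM on special quadratic problems, and Song et al. (2024) minimize the spectral radius for equation 1 numerically. Erseghe (2019) and Anonymous (2027) locate the eigenvalues using spectral intervals. Tight contraction factors over classes of operators or functions appear in Giselsson (2017) and, with two step sizes, in Briceño-Arias et al. (2026). These bounds concern the worst case. For rotationally invariant data, orthogonal and vector approximate message passing choose two penalties that make both half-steps trace-free (Ma & Ping, 2017; Rangan et al., 2019). The two-penalty rule in Theorem 5 is the fixed point of that choice. Optimality results of a similar kind exist in statistical estimation (Dudeja et al., 2024).

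The second line concerns non-normal random matrices. Haagerup & Larsen (2000) computed the spectral radius of a product of centered free operators. Biane & Lehner (2001) and Lehner (2001) turned this into invertibility tests, and Step 1 of Appendix A.2 is their device. Quaternionic methods were introduced non-rigorously by Jarosz & Nowak (2006). Feinberg & Riser (2022) derived, by diagrammatic methods, the law for a Gaussian Hermitian matrix times a signature matrix. Belinschi et al. (2018) give a numerical scheme for general Brown measures, the candidate limits of eigenvalue laws.

Convergence to the Brown measure requires control of small singular values. It is known for bi-invariant matrices (Guionnet et al., 2011; Rudelson & Vershynin, 2014), products of centered elliptic matrices (O'Rourke et al., 2015), and quadratic polynomials in Ginibre matrices (Cook et al., 2022). These models do not include the ADMM matrix. To our knowledge, neither the explicit law nor the convergence of the spectrum has been proved for two general symmetric factors.

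## 3 METHODOLOGY

We first reduce oADMM to a product of two symmetric matrices and specify the random model. We then describe the limiting spectrum of such a product, from which the rates and the parameters follow. All limits as $n\to\infty$ are in probability.

### 3.1 FIXED-POINT FORMULATION AND RANDOM MODEL

For $\theta>0$, put $R_A=(\theta I-Q_A)(\theta I+Q_A)^{-1}$ and define $R_L$ likewise. The oADMM iteration matrix (Song et al., 2024; Anonymous, 2027) is

$$\begin{aligned}M(\theta,\beta)&=I-\beta\theta(Q_A+\theta I)^{-1}(Q_L+\theta I)^{-1}(Q_A+Q_L)\\&=(Q_A+\theta I)^{-1}\Big[\big(1-\tfrac\beta2\big)I+\tfrac\beta2R_LR_A\Big](Q_A+\theta I).\end{aligned} \tag{2}$$

Its spectrum is therefore an affine image of $\sigma(R_AR_L)$.

Call a compactly supported probability measure $\pi$ on $\mathbb R$ *regular* if it is not a point mass and

$$\int (t-p)^{-2}\,d\pi(t)=\infty\qquad\text{for every }p\in\operatorname{supp}\pi .$$

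Uniform laws, Marchenko–Pastur laws and nondegenerate finitely supported laws are regular.

A sequence of pairs $(R_n,S_n)$ of real symmetric $n\times n$ matrices is *generic with laws* $(\pi_a,\pi_b)$ if:

1. $S_n=O_nS_n^0O_n^\top$, where $O_n$ is Haar orthogonal and $R_n,S_n^0$ are deterministic;
2. the empirical eigenvalue laws converge to $\pi_a$ and $\pi_b$, and the spectra converge to their supports in Hausdorff distance;
3. both laws are regular, and at least one support has more than two points.

Random $R_n,S_n^0$ that are independent of $O_n$ and satisfy condition 2 almost surely are covered by conditioning. Genericity is preserved by real Möbius maps with poles off the supports. In particular, if $(Q_A,Q_L)$ is generic, so is $(R_A,R_L)$.

### 3.2 THE LIMITING SPECTRUM

For $p\notin\operatorname{supp}\pi_a$, define

$$G_a(p)=\int\frac{d\pi_a(t)}{p-t},\qquad K_a(p)=p-\frac1{G_a(p)},$$

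and define $K_b$ likewise. The description of the limit uses two objects.

**Arcs.** For $s>0$, each of the equations

$$K_a(p)=-sp,\qquad K_b(q)=-sq \tag{3}$$

has at most one root in the open upper half-plane. Let $\mathcal I$ be the set of $s$ for which both roots $p_s,q_s$ exist. For $s\in\mathcal I$, put $r_s=s|p_s||q_s|$ and

$$\Gamma_s=\big\{\lambda\in\mathbb C:\ |\lambda|=r_s,\ \ |\operatorname{Re}\lambda+s\operatorname{Re}p_s\operatorname{Re}q_s|\le s\operatorname{Im}p_s\operatorname{Im}q_s\big\}. \tag{4}$$

This is a pair of conjugate arcs whose endpoints are $-sp_sq_s$, $-sp_s\bar q_s$ and their conjugates. Let $\mathcal B$ be the closure of $\bigcup_{s\in\mathcal I}\Gamma_s$.

**Balanced pairs.** Fix $\lambda\ne0$. Let $p=p_1/p_0$ and $q=q_1/q_0$ be points of the Riemann sphere outside $\operatorname{supp}\pi_a$ and $\operatorname{supp}\pi_b$, respectively. Set

$$x(t)=\frac{q_1t-\lambda q_0}{p_1-p_0t},\qquad y(t)=\frac{p_1t-\lambda p_0}{q_1-q_0t}. \tag{5}$$

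The pair $(p,q)$ is *balanced at* $\lambda$ if $\int x\,d\pi_a=\int y\,d\pi_b=0$. Equivalently, $q=\lambda/K_a(p)$ and $p=\lambda/K_b(q)$. Its *gain* is

$$\kappa=\|x\|_{L^2(\pi_a)}\|y\|_{L^2(\pi_b)}/|\lambda|,$$

which does not depend on the choice of homogeneous coordinates.

Let $\Sigma$ consist of all $\lambda\neq0$ that have no balanced pair of gain less than one, together with $0$ if it lies in either support.

**Theorem 1.** *Let $(R_n,S_n)$ be generic with laws $(\pi_a,\pi_b)$.*

*(i) The spectrum of $R_nS_n$ converges to $\Sigma$ in Hausdorff distance.*

*(ii) The nonreal part of the limit is $\Sigma\setminus\mathbb R=\mathcal B\setminus\mathbb R$.*

*(iii) The empirical eigenvalue law of $R_nS_n$ converges weakly to a measure $\nu$ with support $\Sigma$. The set $\mathcal I$ is open and $dr_s/ds<0$ on it. At points of $\Gamma_s$ where the inequality in equation 4 is strict, $\nu$ has planar density*

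$$\frac{1}{2\pi(1+s)^2\,r_s\,|dr_s/ds|}. \tag{6}$$

Equations 11 and 12 give the logarithmic potential of $\nu$ at every nonreal point, so they also determine its real part. Theorem 1 rests on the next two results.

**Theorem 2.** *Let $a,b$ be freely independent self-adjoint operators whose laws satisfy condition 3, and let $\nu$ be the Brown measure of $ab$. Then $\sigma(ab)=\operatorname{supp}\nu=\Sigma$, and $\Sigma$ and $\nu$ have the form stated in Theorem 1.*

*Proof.* See Appendix A.2. □

**Lemma 3.** *Let $R,S^0$ be real symmetric $n\times n$ matrices of norm at most one, and let $S=OS^0O^\top$ with $O$ Haar orthogonal. Let $\lambda=w^2$ be nonreal, and let $N(\varepsilon)$ count the singular values of*

$$X=\begin{pmatrix}R&wI\\ wI&S\end{pmatrix}$$

*that are at most $\varepsilon$. There are $C,\varepsilon_0>0$, depending only on $\lambda$, such that $\mathbb E\,N(\varepsilon)^2\le Cn^2\varepsilon$ for all $n$ and all $0<\varepsilon\le\varepsilon_0$.*

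*Proof.* See Appendix A.3. □

The bound holds at every scale, so it controls the smallest singular value and the intermediate ones together. Appendix A.4 combines the two results to prove Theorem 1.

### 3.3 THE CONVERGENCE RATE OF ADMM AND OADMM

From now on, $(Q_A,Q_L)$ is generic with laws $(\pi_A,\pi_L)$. Let $\Sigma_\theta$ be the set $\Sigma$ for the images of these laws under $t\mapsto(\theta-t)/(\theta+t)$.

**Theorem 4.** *For all $\theta,\beta>0$,*

$$\lim_{n\to\infty}\rho(M(\theta,\beta))=\lim_{k\to\infty}\lim_{n\to\infty}\|M(\theta,\beta)^k\|^{1/k}=\varrho(\theta,\beta):=\max_{\lambda\in\Sigma_\theta}\Big|1-\frac\beta2+\frac\beta2\lambda\Big|.$$

*The maximum equals the supremum over the two curves $s\mapsto-sp_sq_s$ and $s\mapsto-sp_s\bar q_s$ and the smallest and largest real points of $\Sigma_\theta$, if any. The limits also hold for parameters $(\theta_n,\beta_n)\to(\theta,\beta)$ computed from the eigenvalues of $Q_A$ and $Q_L$.*

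*Proof.* The first limit follows from equation 2 and Theorem 1(i). Parameters computed from the eigenvalues do not depend on $O_n$, so the pair $(R_A,R_L)$ remains generic. The second limit follows from the norm convergence in Appendix A.4, Gelfand's formula and Theorem 2. On each $\Gamma_s$, the squared modulus being maximized is affine in $\operatorname{Re}\lambda$, so its maximum is at an endpoint. □

The second limit shows that $\varrho$ also describes runs whose length stays fixed as the dimension grows.

### 3.4 PARAMETER SELECTION

For $-\theta_A\notin\operatorname{supp}\pi_A$ and $-\theta_L\notin\operatorname{supp}\pi_L$, consider the equations

$$\int\frac{\theta_L-t}{\theta_A+t}\,d\pi_A(t)=0,\qquad \int\frac{\theta_A-t}{\theta_L+t}\,d\pi_L(t)=0. \tag{7}$$

Let $\kappa_\star$ be the product of the $L^2$ norms of the two integrands.

**Theorem 5.** *Suppose that the smallest eigenvalue of $Q_A+Q_L$ has a positive limit. Then equation 7 has exactly one solution with $\kappa_\star<1$. It is real and satisfies $\theta_A+\theta_L>0$. Moreover:*

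*(i) The spectral radius of the following iteration converges to $\kappa_\star$:*

$$(Q_A+\theta_AI)w^{k}=(\theta_AI-Q_L)u^k+d,\qquad (Q_L+\theta_LI)u^{k+1}=(\theta_LI-Q_A)w^{k}+d.$$

*(ii) Let $\Psi$ be a fixed linear combination of products of at most $2k$ factors, each a continuous function of $Q_A$ or of $Q_L$. Then*

$$\lim_{n\to\infty}n^{-1/2}\,\big\|\Psi-(Q_A+Q_L)^{-1}\big\|_F\ \ge\ \frac{\kappa_\star^{\,k+1}}{\theta_A+\theta_L}.$$

*(iii) For all $\theta,\beta>0$, we have $\varrho(\theta,\beta)\ge\kappa_\star$. If $\theta_A=\theta_L$, then $(\theta,\beta)=(\theta_A,2)$ is a global minimizer of $\varrho$, with value $\kappa_\star$. This is the case whenever $\pi_A=\pi_L$.*

*Proof.* See Appendix A.5. □

The left side in (ii) is the root-mean-square error of the output $\Psi d$ for an isotropic right-hand side. The bound covers $k$ iterations from zero under any prescribed schedule of penalties, relaxation and momentum.

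## 4 GAUSSIAN INSTANCES

Let $\mu=1$, and let $A,L\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, with $n/m\to\gamma\in(0,2)$. The pair $(Q_A,Q_L)$ is generic with a common Marchenko–Pastur law $\pi$, and the hypothesis of Theorem 5 holds (Bai & Silverstein, 2010). The function $g(z)=\int(t+z)^{-1}d\pi(t)$ satisfies

$$1/g=z+1/(1+\gamma g). \tag{8}$$

**Optimal Parameters:** Equation 7 becomes $2\theta g(\theta)=1$, so $\theta=1-\gamma/2$. Differentiating equation 8 gives $-\theta^2g'(\theta)=1/(4-\gamma)$. Since $\kappa_\star=-4\theta^2g'(\theta)-1$, we obtain

$$\theta^\star=1-\frac\gamma2,\qquad\beta^\star=2,\qquad\min_{\theta,\beta}\varrho(\theta,\beta)=\frac{\gamma}{4-\gamma}.$$

This includes $1<\gamma<2$, where both matrices are singular.

**The Envelope Rule:** For $\gamma<1$, the spectral edges are $(1\pm\sqrt\gamma)^2$. The limiting choice of Anonymous (2027) is then $\theta=1-\gamma$ and $\beta=2$, with the rate bound $\gamma$. At this penalty, equation 8 gives $1/g=\theta+\sqrt\theta$. The spectral radius is at least the modulus of the mean eigenvalue, which tends to $(2\theta g-1)^2$. Hence

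$$\varrho(1-\gamma,2)\ \ge\ \Big(\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}\Big)^2 .$$

As $\gamma\uparrow1$, this tends to one, while the optimal rate stays below $1/3$. The ratio of iterations per digit of accuracy is therefore unbounded.

**Aspect Ratio 1/2:** This is the shape used in the stochastic tests of Anonymous (2027). At the envelope penalty $\theta=1/2$, put $v=1/g(z)-z$ and $p=(\theta+z)/(\theta-z)$. For $v\in(1,3/2)$, equation 8 gives

$$p=\frac{2v^2-2v+1}{1-2v^2},\qquad K_a(p)=\frac{1-2v}{1+2v}.$$

The pair $(p,p)$ is balanced at $\lambda=pK_a(p)$, with gain $|pK_a'(p)/K_a(p)|$. As a function of $v$, this $\lambda$ has an interior minimum $0.3218\ldots$. The gain there is one, so this value lies in $\Sigma_{1/2}$ by Step 1(b) of Appendix A.2. The optimal rate is $1/7$, so the envelope parameters need at least $1.7$ times as many iterations per digit.

## 5 CONCLUSION

We determined the limiting spectrum of a product of two randomly oriented symmetric matrices, and with it the exact rate of ADMM and oADMM on random quadratic problems. The best attainable rate is governed by two trace equations. For unequal spectral laws it is attained with two penalties. The best single penalty then minimizes the deterministic function $\varrho$, for which we have no closed form. The results are asymptotic and assume a random relative eigenbasis, so they do not cover structured pairs such as discretized differential operators.

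## A APPENDIX

### A.1 PRELIMINARIES

Let $a,b$ be free self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\tau$. Write $\|T\|_2^2=\tau(T^*T)$. A *word* is an alternating product of bounded functions of $a$ and of $b$, each with trace zero. We use three known facts.

**(F1)** Words have trace zero. Words that differ in length, or in whether they start with $a$ or $b$, are orthogonal. Otherwise their inner product is the product of the inner products of corresponding factors.

**(F2)** If $x=x(a)$ and $y=y(b)$ are bounded and have trace zero, then $xy$ has spectral radius $\|x\|_2\|y\|_2$ (Haagerup & Larsen, 2000).

**(F3)** The determinant $\Delta(T)=\exp\tau(\log|T|)$ is multiplicative. The Brown measure $\nu_T$ is the probability measure on $\sigma(T)$ with $\log\Delta(\lambda-T)=\int\log|\lambda-\zeta|\,d\nu_T(\zeta)$ for all $\lambda$. It satisfies $\tau(h(T))=\int h\,d\nu_T$ for $h$ holomorphic near $\sigma(T)$, and $\int|\zeta|^{2k}d\nu_T\le\|T^k\|_2^2$ (Brown, 1986).

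**Lemma 6.** *(i) If $\tau(T^k)=0$ and $\|T^k\|_2\le1$ for all $k\ge1$, then $\Delta(1-T)=1$.*

*(ii) Every nonempty, countable, relatively open subset of $\sigma(T)$ contains an atom of $\nu_T$.*

*Proof.* (i) By (F3), $\nu_T$ lives on the closed unit disk and $\int\zeta^kd\nu_T=0$ for $k\geq1$. Thus $\int\log|1-t\zeta|\,d\nu_T=0$ for $0<t<1$. Letting $t\uparrow1$, Fatou's lemma shows that $\log|1-\zeta|$ is integrable. Dominated convergence now applies, because $|1-\zeta|\le2|1-t\zeta|$.

(ii) By Baire's theorem, the subset has an isolated point. Its Riesz idempotent is nonzero and so has positive trace. By (F3), that trace is the mass of the point. □

### A.2 PROOF OF THEOREM 2

Put $U(\lambda)=\log\Delta(\lambda-ab)$. Taking adjoints and using $\Delta(\lambda-ab)=\Delta(\lambda-ba)$ gives $U(\bar\lambda)=U(\lambda)$.

The function $K_a$ is meromorphic on the Riemann sphere off $\operatorname{supp}\pi_a$, with $K_a(\infty)=\tau(a)$. It has no fixed point there. Where $p$ and $K_a(p)$ are finite, direct calculation gives

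$$\int\frac{t-K_a(p)}{p-t}\,d\pi_a=0,\qquad \operatorname{Im}K_a(p)=-D_a(p)\operatorname{Im}p,\qquad D_a(p):=\int\frac{|t-K_a(p)|^2}{|t-p|^2}\,d\pi_a>0. \tag{9}$$

For real $p$, we have $D_a(p)=-K_a'(p)$. The same statements hold for $b$.

**Step 1: Consequences of a balanced pair.** Let $(p,q)$ be balanced at $\lambda$. Write $x=x(a)$, $y=y(b)$ and $\delta=p_1q_1-\lambda p_0q_0$. We have $\delta\ne0$, since otherwise $x$ would be a nonzero constant. Expanding equation 5 gives

$$(p_1-p_0a)(\lambda-xy)(q_1-q_0b)=\delta(\lambda-ab). \tag{10}$$

(a) *If $\kappa<1$, then $\lambda\notin\sigma(ab)$ and $\lambda\,\tau((\lambda-ab)^{-1})=p_1q_1/\delta$.* Invertibility follows from (F2). Since $(p_1-p_0a)^{-1}=(p_0x+q_1)/\delta$, and likewise for $b$,

$$(\lambda-ab)^{-1}=\delta^{-1}(q_0y+p_1)(\lambda-xy)^{-1}(p_0x+q_1).$$

Expand the Neumann series and apply (F1).

(b) *If $\kappa=1$, then $\lambda\in\sigma(ab)$.* For $t>1$, (F1) and (F2) give $\|(t\lambda-xy)^{-1}\|_2^2=|\lambda|^{-2}/(t^2-1)$. This is unbounded as $t\downarrow1$, so $\lambda-xy$ is not invertible.

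(c) *If $\kappa\le1$, then $U(\lambda)$ is finite, so $\lambda$ is not an atom of $\nu$.* Indeed, Lemma 6(i) applied to $xy/\lambda$ yields

$$U(\lambda)=\int\log|p_1-p_0t|\,d\pi_a+\int\log|q_1-q_0t|\,d\pi_b+\log|\lambda/\delta|. \tag{11}$$

**Step 2: The arcs carry the density in equation 6.** By equation 9, $-K_a/s$ maps the upper half-plane into itself, and it is not the identity. By the Schwarz–Pick lemma it has at most one fixed point $p_s$. At that point $|K_a'|\le s$ and $K_a'\ne-s$. Hence $\mathcal I$ is open, and $dp_s/ds=-p_s/(K_a'(p_s)+s)$. It follows that

$$s\,\frac{d\log r_s}{ds}=1-\operatorname{Re}\frac1{1+K_a'(p_s)/s}-\operatorname{Re}\frac1{1+K_b'(q_s)/s}.$$

Each real part is at least $1/2$. Equality forces the corresponding $K$ to be a Möbius map, and then the law has two support points. Condition 3 therefore gives $dr_s/ds<0$.

To evaluate $U$ on the arcs, embed the quaternions $\mathbb H$ in $M_2(\mathbb C)$ in the standard way, with $\lambda\in\mathbb C$ represented by $\operatorname{diag}(\lambda,\bar\lambda)$. A nonreal quaternion lies in exactly one copy $\mathbb R+\mathbb R\mathbf n$ of $\mathbb C$, where $\mathbf n^2=-1$. That copy is its commutant. Since $K_a$ and $K_b$ commute with conjugation, they extend to every copy. The extensions are continuous on $\mathbb H\cup\{\infty\}$ off the supports. Equation 9 persists, with $\operatorname{Im}$ denoting the vector part.

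Two quaternions are similar exactly when they have the same modulus and real part. If $\mathbf p,\mathbf q$ are similar to $p_s,q_s$ and their vector parts form the angle $\phi$, then

$$\operatorname{Re}(\mathbf{pq})=\operatorname{Re}p_s\operatorname{Re}q_s-\operatorname{Im}p_s\operatorname{Im}q_s\cos\phi .$$

Thus a complex $\lambda$ lies in $\Gamma_s$ exactly when $\lambda=-s\mathbf{pq}$ for some such $\mathbf p,\mathbf q$.

Fix such a representation, and form the $2\times2$ operator matrices

$$\mathbf x=(\mathbf p-a)^{-1}(a+s\mathbf p),\qquad \mathbf y=(b+s\mathbf q)(\mathbf q-b)^{-1}.$$

Quaternions commute with $a$ and $b$, so

$$(\mathbf p-a)(s+\mathbf{xy})(\mathbf q-b)=(1+s)(ab-\lambda).$$

Let $\mathsf E$ apply $\tau$ entrywise. Equations 3 and 9 give $\mathsf E\mathbf x=\mathsf E\mathbf y=0$ and $\mathsf E(\mathbf x^*\mathbf x)=\mathsf E(\mathbf y^*\mathbf y)=sI$. By (F1), $\mathsf E[(\mathbf{xy})^k]=0$. Also by (F1), $\mathsf E[((\mathbf{xy})^k)^*(\mathbf{xy})^k]$ can be evaluated from the middle outward, and it equals $s^{2k}I$. Lemma 6(i) thus applies to $-\mathbf{xy}/s$, with the normalized trace on $2\times2$ operator matrices. Since $U(\bar\lambda)=U(\lambda)$, we obtain

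$$U(\lambda)=\int\log|p_s-t|\,d\pi_a+\int\log|q_s-t|\,d\pi_b+\log\frac s{1+s},\qquad\lambda\in\Gamma_s. \tag{12}$$

Equation 3 says that $G_a(p_s)=1/((1+s)p_s)$, and likewise for $b$. The $s$-derivative of the right side of equation 12 is therefore $(1+s)^{-1}\,d\log r_s/ds$.

Near a point where the inequality in equation 4 is strict, the arcs sweep out a neighborhood. On it, $U$ is radial with $r\,\partial_rU=1/(1+s)$. The Laplacian of $U$, divided by $2\pi$, is the positive density in equation 6. Such points are dense in $\mathcal B$, so $\mathcal B\subset\operatorname{supp}\nu$.

**Step 3: A compactness property.** Let

$$[\xi,\zeta]=\frac{|\xi-\zeta|}{\sqrt{(1+|\xi|^2)(1+|\zeta|^2)}}\le1$$

be the chordal distance on $\mathbb H\cup\{\infty\}$. Define

$$d_a(p)=\int\frac{[t,K_a(p)]^2}{[t,p]^2}\,d\pi_a,\qquad e_\lambda(\xi)=|\lambda|\,\frac{1+|\xi|^2}{|\lambda|^2+|\xi|^2},$$

$$\Theta_\lambda(p,q)=d_a(p)\,e_\lambda(K_a(p))\,d_b(q)\,e_\lambda(K_b(q)).$$

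The four factors are continuous off the supports. They are bounded below by positive constants, locally uniformly in $\lambda\ne0$, because neither law is a point mass. For a balanced pair with homogeneous coordinates of unit length, substituting $K_a(p)=\lambda q_0/q_1$ gives $d_a(p)e_\lambda(K_a(p))=\|x\|_2^2/|\lambda|$. The same holds for $b$, so $\Theta_\lambda(p,q)=\kappa^2$.

*Claim. Let $\lambda_k\to\lambda\ne0$. Let $p_k\to p$ and $q_k\to q$, with $p_k,q_k$ off the supports. Suppose that*

$$K_a(p_k)^{-1}\lambda_k\to q,\qquad\lambda_kK_b(q_k)^{-1}\to p,\qquad\Theta_{\lambda_k}(p_k,q_k)\le1 .$$

*Then either $p$ and $q$ are both off the supports, or both lie in the supports and $pq=\lambda$.*

To prove this, suppose that $p\in\operatorname{supp}\pi_a$. The sequence $d_a(p_k)$ is bounded, and $K_a(p_k)\to\lambda q^{-1}$. Fatou's lemma and regularity force $\lambda q^{-1}=p$. Then $K_b(q_k)\to p^{-1}\lambda=q$. Since $K_b$ has no fixed point off the support, $q\in\operatorname{supp}\pi_b$. The case $q\in\operatorname{supp}\pi_b$ is symmetric.

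**Step 4: Every nonreal $\lambda$ lies on an arc or has a balanced pair of gain at most one.** The argument is modeled on Wolff's boundary fixed-point theorem. Write quaternions as $\xi=\xi^{\parallel}+\xi^\perp\mathbf j$ with complex $\xi^\parallel,\xi^\perp$. Then

$$K_a(\xi)^\perp=-D_a(\xi)\xi^\perp,\quad(\xi^{-1})^\perp=-\xi^\perp/|\xi|^2,\quad(\xi\lambda)^\perp=\bar\lambda\xi^\perp,\quad(\lambda\xi)^\perp=\lambda\xi^\perp .$$

Set $q(p)=K_a(p)^{-1}\lambda$ and $\Phi(p)=\lambda K_b(q(p))^{-1}$. These identities show that $\Phi$ maps the three-dimensional half-space $\mathcal H=\{p:p^\perp>0\}$ continuously into itself. With $h(p)=p^\perp/(1+|p|^2)$, they also give

$$h(\Phi(p))=\Theta_\lambda(p,q(p))\,h(p).$$

The map $p\mapsto z=(2p^\parallel,|p|^2-1)/(1+|p|^2)$ identifies $\mathcal H$ with the open unit ball of $\mathbb R^3$. It identifies the Riemann sphere with the boundary, and $1-|z|^2=4h(p)^2$. In these coordinates, $t\Phi$ has a fixed point for each $0<t<1$, by Brouwer's theorem.

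Letting $t\uparrow1$ along a subsequence gives points $p_k\in\mathcal H$ such that $p_k$ and $\Phi(p_k)$ have a common limit $p$, and $h(\Phi(p_k))\le h(p_k)$. We may also assume that $q(p_k)\to q$.

If $p$ lies on the Riemann sphere, apply the Claim. Since $\lambda$ is nonreal, $p$ and $q$ are off the supports. By continuity, $(p,q)$ is balanced with gain at most one.

If $p\in\mathcal H$, then $\lambda=K_a(p)q=pK_b(q)$, and $p,q$ are nonreal. The quaternion $\eta=p^{-1}K_a(p)=K_b(q)q^{-1}$ commutes with both $p$ and $q$. If $\eta$ were nonreal, then $p$, $q$ and $\lambda=\eta pq$ would lie in one copy of $\mathbb C$. That copy would be $\mathbb C$ itself, contradicting $p\in\mathcal H$. Hence $\eta$ is real, and it is negative by equation 9. By Step 2, $\lambda\in\Gamma_{-\eta}$.

**Step 5: Gain one is exceptional.** We show that only countably many $\lambda\notin\mathcal B$ have a balanced pair of gain one for which $\lambda$ is nonreal or $p_1q_1/\delta$ is real.

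*Case 1: $p,q\notin\{0,\infty\}$.* Put $\eta=\lambda/(pq)=K_a(p)/p=K_b(q)/q$. Then $\kappa^2=D_aD_b/|\eta|^2$ and $p_1q_1/\delta=1/(1-\eta)$. Equation 9 and the sine addition formula give

$$(D_aD_b-|\eta|^2)\operatorname{Im}p\operatorname{Im}q=\operatorname{Im}(\eta p)\operatorname{Im}(\eta q)-|\eta|^2\operatorname{Im}p\operatorname{Im}q=\operatorname{Im}\eta\operatorname{Im}\lambda .$$

So $\eta$ is real under either hypothesis. The nonconstant meromorphic functions $K_a(p)/p$ and $K_b(q)/q$ have countable fibers and countably many critical values. After discarding countably many $\lambda$, we may therefore assume that $K_a'(p)\ne\eta$ and $K_b'(q)\ne\eta$.

If $p$ and $q$ are both nonreal, then $\eta<0$ and $\lambda\in\Gamma_{-\eta}$, which is excluded. If only $q$ is nonreal, then $D_b=-\eta$. Gain one then gives $K_a'(p)=-D_a=\eta$, which is also excluded. The same applies if only $p$ is nonreal.

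Hence $p$ and $q$ are real. They lie on one of countably many pairs of real analytic inverse branches $p(\eta),q(\eta)$. Along such a pair, $\lambda(\eta)=\eta\,p(\eta)q(\eta)$ satisfies

$$\frac{\eta\lambda'(\eta)}{\lambda(\eta)}=\frac{K_a'K_b'-\eta^2}{(K_a'-\eta)(K_b'-\eta)}.$$

Gain one makes $\lambda$ a critical value of this analytic function. There are countably many such values.

*Case 2: exactly one of $p,q$ lies in $\{0,\infty\}$.* By symmetry, let it be $p$. If $p=\infty$, balance means $\lambda=q\tau(a)$ and $qG_b(q)=1$. If $p=0$, it means $q=\lambda\tau(a^{-1})$ and $G_b(q)=0$. Both possibilities allow only countably many $\lambda$.

*Case 3: both lie in $\{0,\infty\}$.* Since $\delta\ne0$, we have $p=q$. If both are infinite, then $\tau(a)=\tau(b)=0$ and $|\lambda|=\|a\|_2\|b\|_2$. In this case $K_a(z)\sim\|a\|_2^2/z$ at infinity. Hurwitz's theorem, in the variable $\sqrt s\,z$, shows that $p_s$ exists for small $s$ and that $\sqrt s\,p_s\to i\|a\|_2$. The same holds for $q_s$. Thus $\Gamma_s$ tends to the whole circle of radius $|\lambda|$, and $\lambda\in\mathcal B$.

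If both are zero, then $\tau(a^{-1})=\tau(b^{-1})=0$ and $1/|\lambda|=\|a^{-1}\|_2\|b^{-1}\|_2$. Now $K_a(z)\sim\|a^{-1}\|_2^{-2}/z$ at zero. The same argument with $s\to\infty$ gives $\lambda\in\mathcal B$. So Case 3 does not occur.

**Step 6: Conclusion.** By Steps 4, 5 and 1(a), the set $\sigma(ab)\setminus(\mathcal B\cup\mathbb R)$ is countable. By Step 1(c), it contains no atom of $\nu$. Lemma 6(ii) shows that it is empty. Together with Step 2, this gives $\sigma(ab)\setminus\mathbb R=\mathcal B\setminus\mathbb R$. By Steps 4 and 1(b), every nonreal point outside $\mathcal B$ has a balanced pair of gain less than one.

Now let $\lambda\ne0$ be real and outside $\operatorname{supp}\nu$. Approach it by nonreal points $\lambda_k\notin\mathcal B$, and pass to a limit $(p,q)$ of their balanced pairs of gain less than one. By Step 1(a) and (F3), the corresponding ratios $p_1q_1/\delta$ tend to the finite real number $\lambda\int(\lambda-\zeta)^{-1}d\nu(\zeta)$. This excludes the alternative $pq=\lambda$ in the Claim. Hence $(p,q)$ is balanced at $\lambda$, has gain at most one, and has $p_1q_1/\delta$ real.

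By Steps 5 and 1(a), the set $\sigma(ab)\setminus\operatorname{supp}\nu$ is countable, so it is empty by Lemma 6(ii). We have shown that every nonzero $\lambda\notin\sigma(ab)$ has a balanced pair of gain at most one. By Step 1(b), that gain is less than one. Step 1(a) gives the converse. Finally, $ab$ is invertible exactly when $a$ and $b$ are. Thus $\sigma(ab)=\Sigma$. □

### A.3 PROOF OF LEMMA 3

We integrate by parts on the orthogonal group. Related arguments yield Hölder regularity of limiting distributions in free probability (Banna & Mai, 2020). Here the estimate is needed at finite $n$.

**Step 1: An averaged bound.** Let

$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad\chi(t)=\sqrt{t^2+\varepsilon^2}.$$

Then $\chi$ is convex, $|\chi'|\le1$, and $\chi''\ge1/(3\varepsilon)$ on $[-\varepsilon,\varepsilon]$.

Let $E$ range over the matrices $(e_ie_j^\top-e_je_i^\top)/\sqrt2$ with $i<j$. Replacing $S$ by $e^{tE}Se^{-tE}$ preserves its law. Differentiating $\mathbb E\operatorname{Tr}\chi(H)$ twice at $t=0$ gives

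$$0=\mathbb E\operatorname{Tr}\big(\chi'(H)\ddot H\big)+\mathbb E\sum_{i,j}\frac{\chi'(h_i)-\chi'(h_j)}{h_i-h_j}\,|\dot H_{ij}|^2 . \tag{13}$$

Here the $h_i$ are the eigenvalues of $H$, the entries are taken in its eigenbasis, and the quotient means $\chi''(h_i)$ when $h_i=h_j$.

We have $\sum_E[E,[E,S]]=(\operatorname{Tr}S)I-nS$, which has norm at most $2n$. So the first terms in equation 13, summed over $E$, have modulus at most $4n^2$. All terms in the second sum are nonnegative, and we keep those with $|h_i|,|h_j|\le\varepsilon$.

Write $N=N(\varepsilon)$. Let the orthonormal columns of $V=\binom{V_1}{V_2}$ be the right singular vectors of $X$ for these $N$ singular values. Since $X^\top=X$, the columns of $\bar V$ span the corresponding left singular subspace. The retained block of $\dot H$ thus has squared norm $2\|V^\top\dot XV\|_F^2$. We conclude that

$$\mathbb E\sum_E\big\|V_2^\top[E,S]V_2\big\|_F^2\le6n^2\varepsilon. \tag{14}$$

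**Step 2: A deterministic lower bound.** Assume $N\ge1$, and let $v=(v_1,v_2)$ be a unit vector in the range of $V$. Both $Rv_1+wv_2$ and $wv_1+Sv_2$ have norm at most $\varepsilon$. For $\varepsilon\le|w|/2$, this implies

$$\|v_2\|\ge c:=\frac{|w|}{2(1+|w|)},\qquad\|(RS-\lambda)v_2\|\le(1+|w|)\varepsilon .$$

For every real $m$, symmetry of $R$ gives $\|(\lambda-mR)v_2\|\ge|\operatorname{Im}\lambda|\,\|v_2\|$. Hence, for $\varepsilon$ below a threshold depending only on $\lambda$,

$$\|(S-m)v_2\|\ge\|R(S-m)v_2\|\ge\tfrac12|\operatorname{Im}\lambda|\,\|v_2\|. \tag{15}$$

Factor $V_2=YZ$, where $Y$ has orthonormal columns $y_1,\dots,y_N$ and the square matrix $Z$ has all singular values at least $c$. Choose $m=\operatorname{Tr}(Y^*SY)/N$ and put $T=S-mI$.

The $(i,j)$ entry of $Y^\top[E,S]Y$ is $\sum_{k,l}E_{kl}F_{kl}$, where $F=y_i(Ty_j)^\top+y_j(Ty_i)^\top$. Its squared modulus, summed over $E$, is $\frac14\|F-F^\top\|_F^2$. Expanding and summing over $i,j$ gives

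$$\sum_E\|Y^\top[E,S]Y\|_F^2=(N+1)\|TY\|_F^2-\|Y^*TY\|_F^2-(\operatorname{Tr}Y^*TY)^2\ \ge\ N\|TY\|_F^2,$$

because the last trace vanishes. By equation 15, the right side is at least $N^2(\operatorname{Im}\lambda)^2/4$. The sum in equation 14 is therefore at least $c^4N^2(\operatorname{Im}\lambda)^2/4$, which proves the lemma. □

### A.4 PROOF OF THEOREM 1

By scaling, assume $\|R_n\|,\|S_n\|\le1$. Normalized traces of polynomials in $(R_n,S_n)$ converge to those of the free pair $(a,b)$ (Collins & Śniady, 2006).

**The eigenvalue law.** Fix a nonreal $\lambda=w^2$, and let $\sigma_i$ be the singular values of the matrix $X$ in Lemma 3. Their product is $|\det(\lambda-R_nS_n)|$. The lemma gives

$$\mathbb E\,\frac1n\sum_{\sigma_i\le\varepsilon}\log\frac{\varepsilon}{\sigma_i}=\int_0^\varepsilon\frac{\mathbb EN(t)}{nt}\,dt\le2\sqrt{C\varepsilon}.$$

For fixed $\varepsilon$, the quantity $n^{-1}\sum_i\log\max(\sigma_i,\varepsilon)$ converges to its free counterpart, by convergence of moments. As $\varepsilon\downarrow0$, that counterpart decreases to

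$$2\log\Delta\begin{pmatrix}a&w\\w&b\end{pmatrix}=U(\lambda),$$

where the equality follows by block elimination. Hence $n^{-1}\log|\det(\lambda-R_nS_n)|\to U(\lambda)$ for every nonreal $\lambda$.

For uniformly bounded spectra, convergence of logarithmic potentials at almost every point implies weak convergence of the eigenvalue laws (Tao, 2012, Section 2.8). The limit law is therefore $\nu$.

**Convergence of norms.** A family of matrices converges *strongly* if normalized traces and operator norms of all its polynomials converge to those of a limit with a faithful trace. Fan et al. (2021) prove that adjoining a GOE matrix to a strongly convergent deterministic family preserves strong convergence. We deduce that $(R_n,S_n)$ converges strongly to $(a,b)$.

Approximate the identity within $\varepsilon$, near the convex hull of $\operatorname{supp}\pi_b$, by a step function $\varphi$. Place its jumps in the interior of that hull, avoiding atoms and endpoints of gaps. Then $\varphi(S_n^0)$ is a fixed linear combination of $I$ and finitely many nested projections $P_j$. These converge strongly, and their normalized ranks have limits in $(0,1)$.

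Apply the cited theorem in dimension $2n$ to the deterministic family $I\oplus0$, $R_n\oplus0$, $0\oplus P_j$. The upper right block $W$ of the GOE matrix has independent Gaussian entries. The projections onto the ranges of $WP_j$ therefore have the joint law of the $O_nP_jO_n^\top$. With probability tending to one, they are fixed continuous functions of the matrices $WP_jW^\top$, whose nonzero eigenvalues stay away from zero.

It follows that $(R_n,\varphi(S_n))$ converges strongly, and its traces identify the limit as $(a,\varphi(b))$. Letting $\varepsilon\downarrow0$ proves the assertion.

**The spectrum.** For $\lambda\notin\sigma(ab)$, strong convergence shows that the smallest singular value of $\lambda-R_nS_n$ has a positive limit. This singular value is 1-Lipschitz in $\lambda$. By compactness, any fixed neighborhood of $\sigma(ab)$ contains all the eigenvalues with probability tending to one.

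Conversely, weak convergence places eigenvalues near every point of $\operatorname{supp}\nu$. Theorem 2 identifies both sets with $\Sigma$ and supplies the remaining statements. □

### A.5 PROOF OF THEOREM 5

Let $\mathsf A,\mathsf L$ be the free limits of $Q_A,Q_L$. By strong convergence, $\mathsf A+\mathsf L$ is invertible. Fix $\theta>0$, and let $a,b$ be the limits of $R_A,R_L$. Since

$$(\theta+\mathsf A)(1-ab)(\theta+\mathsf L)=2\theta(\mathsf A+\mathsf L),$$

Theorem 2 provides a balanced pair of gain less than one at $\lambda=1$. Write it as $p=(\theta+\theta_A)/(\theta-\theta_A)$ and $q=(\theta+\theta_L)/(\theta-\theta_L)$. Equation 5 becomes

$$x=\frac{\theta_L-\mathsf A}{\theta_A+\mathsf A},\qquad y=\frac{\theta_A-\mathsf L}{\theta_L+\mathsf L}.$$

Both penalties are finite. Indeed, for $\theta_A=\infty$, balance would require $\theta_L=\tau(\mathsf A)>0$ and $\tau((\theta_L+\mathsf L)^{-1})=0$, which is impossible. The case $\theta_L=\infty$ is symmetric. Thus equation 7 has a solution with $\kappa_\star<1$.

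For any such solution, $\theta_A+\theta_L\neq0$ because $\tau(x)=0$. The identity $(\theta_A+\mathsf A)(1-xy)(\theta_L+\mathsf L)=(\theta_A+\theta_L)(\mathsf A+\mathsf L)$ and (F2) give

$$(\theta_A+\theta_L)(\mathsf A+\mathsf L)^{-1}=(1+y)\sum_{j\ge0}(xy)^j(1+x). \tag{16}$$

The right side is $1$ plus the sum of all alternating words in $x$ and $y$, each occurring once. By (F1), the conditional expectation of $(\mathsf A+\mathsf L)^{-1}$ onto functions of $\mathsf A$ is

$$(1+x)/(\theta_A+\theta_L)=(\theta_A+\mathsf A)^{-1}.$$

So $\theta_A$ is unique and real, and the same holds for $\theta_L$. Taking traces in equation 16 shows that $\theta_A+\theta_L>0$.

(i) The iteration matrix is similar to the product of the matrix versions of $x$ and $y$, which form a generic pair. By Theorems 1 and 2 and (F2), its spectral radius tends to $\|x\|_2\|y\|_2=\kappa_\star$.

(ii) Center the factors in the free limit of $\Psi$. This expresses it as a linear combination of $1$ and words of length at most $2k$. It is therefore orthogonal to $(xy)^{k+1}$, whose $L^2$ norm is $\kappa_\star^{k+1}$. By equation 16, the component of $(\mathsf A+\mathsf L)^{-1}$ along that word has norm $\kappa_\star^{k+1}/(\theta_A+\theta_L)$. Normalized Frobenius norms converge to $L^2$ norms, and the bound follows.

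(iii) Equation 2 gives $M^k(Q_A+Q_L)^{-1}=(Q_A+Q_L)^{-1}-\Psi$, where

$$\Psi=\beta\theta\,(Q_A+\theta I)^{-1}\sum_{j=0}^{k-1}\Big[\big(1-\tfrac\beta2\big)I+\tfrac\beta2R_LR_A\Big]^j(Q_L+\theta I)^{-1}.$$

Part (ii) applies to this $\Psi$. Hence $\lim_n\|M^k\|\ge c\,\kappa_\star^k$ with $c>0$ independent of $k$, and Theorem 4 gives $\varrho(\theta,\beta)\ge\kappa_\star$.

If $\theta_A=\theta_L$, then $M(\theta_A,2)$ has the same spectrum as the iteration in (i), so equality holds there. If $\pi_A=\pi_L$, exchanging the two penalties preserves equation 7 and $\kappa_\star$. Uniqueness then gives $\theta_A=\theta_L$. □
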